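# The Support Exploration Algorithm Needs a Superpolynomial Sparsity Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Exploration Algorithm (SEA) of Mohamed, Malgouyres, Emiya and Chaux applies the straight-through estimator to sparse recovery. Its guarantee requires a restricted isometry constant that vanishes as the sparsity grows. For greedy methods, the usual remedy is to select $k=O(s)$ indices when the signal has $s$ nonzero entries. We prove that for SEA no polynomial budget $k$ is enough. For every $k$ between $s$ and $\exp(c\delta^3\sqrt s)$, there is a noiseless problem with $\|A^TA-I\|\le\delta$ on which SEA, started at zero, never selects half of the true support. With the exact budget $k=s$ and fixed $\delta$, it may only ever select $O(\log^2k)$ true indices. Conversely, an exponential budget always suffices when the restricted isometry constant is at most $1/8$. For signals with entries of equal size and arbitrary initializations, the threshold for this constant is of order $\sqrt{k-s+1}/s$.

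## 1 Introduction

**Straight-through estimator.** The straight-through estimator (STE) [2, 3] optimizes through a piecewise-constant map. It evaluates the gradient at the output of the map and applies it to the input. Mohamed, Malgouyres, Emiya and Chaux [1] used it with a map that selects $k$ columns of a matrix and solves a least-squares problem on them. The resulting algorithm, SEA, allows the STE to be compared with methods whose theory is mature.

**Sparse support recovery.** We observe $y=Ax^*$, where $x^*$ has a support $S^*$ of size $s$. Given a *budget* $k\ge s$, the goal is to find $k$ indices containing $S^*$. Let $x_{\min}=\min_{i\in S^*}|x_i^*|$. Without noise, Theorem 4.1 of [1] guarantees recovery from every initialization when
$$2k\,\alpha_k\|x^*\|_2<x_{\min},\tag{1}$$
where $\alpha_k$ is at least the restricted isometry (RIP) constant $\delta_{2k+1}$. This forces $\delta_{2k+1}<1/(2k\sqrt s)$, whereas competing algorithms only need a small constant. Condition (1) also deteriorates as the budget grows, although a larger budget makes the goal easier. We ask which budget lets SEA succeed under a constant RIP bound.

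**Contributions.** For a fixed bound $\delta\le1/8$, we show that the required budget is finite but superpolynomial in $s$. It is at least $e^{\Omega(\sqrt s)}$ (Theorem 4.1) and at most $e^{O(s)}$ (Theorem 4.2). For signals with entries of equal size and arbitrary initializations, it is quadratic (Theorems 4.2 and 4.4).

**Organization of the article.** Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 states the results and explains the construction, and Section 5 lists open questions. The appendices contain the proofs.

## 2 Related Works

**On the STE.** Most analyses concern quantized networks with Gaussian data, at the population level [4] or with finitely many samples [5]. The closest work is [1]. To our knowledge it contains the only published recovery guarantees for SEA. It tests a misspecified budget numerically and proves no lower bound.

**On enlarged budgets.** Orthogonal Matching Pursuit has the sharp threshold $\delta_{s+1}<1/\sqrt{s+1}$ when it selects $s$ indices [6]. With $O(s)$ indices, a constant suffices [7]. In terms of the restricted condition number $\kappa$, Iterative Hard Thresholding succeeds with a budget $O(\kappa^2s)$ [8], and modified versions with $O(\kappa s)$ [9, 10]. Lower bounds on the dependence on $\kappa$ are known for specific methods [10] and, conditionally, for all efficient ones [11].

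**Position of the article.** All these budgets are linear in $s$ at fixed conditioning. Our lower bound is superpolynomial in $s$, with a condition number arbitrarily close to $1$.

The proofs borrow the observation from [1] that selected coordinates do not move. They also use the symmetric rank-one update of quasi-Newton methods [12], maximal-length sequences [13], and the two-sided growth argument of the perceptron theorem [14].

## 3 Method

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $e_i$ for a basis vector and $\mathbf 1_B$ for an indicator. The constant $\delta_l$ is the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $x$ with at most $l$ nonzero entries.

A square matrix is *$\delta$-orthonormal* if its columns have unit norm and $\|A^TA-I\|\le\delta$. All its RIP constants are then at most $\delta$.

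### 3.2 The Support Exploration Algorithm

For a set $S$, let $g(S)=A^T(y-A_SA_S^\dagger y)$. Given $X^0$ and a step size $\eta>0$, SEA iterates
$$S^t=\operatorname{largest}_k(X^t),\qquad X^{t+1}=X^t+\eta\,g(S^t).$$
Here $\operatorname{largest}_k$ selects the $k$ entries of largest absolute value. As in [1], ties go to the highest indices. The iterate $x^t$ is the least-squares solution on $S^t$, and the output is the iterate with the smallest residual.

The vector $g(S)$ vanishes on $S$. Since $X^t/\eta$ obeys the same recursion with step size $1$, all proofs take $\eta=1$.

## 4 Theoretical Analysis

**Theorem 4.1 (Failure – superpolynomial budgets).** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, and let the integers $s$ and $k\ge2$ satisfy*
$$C\delta^{-6}\ln^2k\le s\le k.$$
*There are a $\delta$-orthonormal matrix $A$ of size at most $7k$ and a vector $x^*$ with $|S^*|=s$ such that, for $y=Ax^*$, $X^0=0$ and every $\eta>0$,*
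$$\Big|S^*\cap\bigcup_{t\ge0}S^t\Big|\le\frac C2\,\delta^{-6}\ln^2k\le\frac s2 .$$

The proof is in Appendix A. Hard Thresholding Pursuit recovers these signals exactly, because $\delta_{3k}<1/\sqrt3$ [15]. Its update is $x^t+g(S^t)$ in place of $X^t+g(S^t)$, so the failure comes from the straight-through accumulation.

The construction rests on three ideas.

1. A missed true coordinate pushes some false coordinates up and others down. Selected coordinates escape the push. Well-ordered pushes can therefore lift about $5k$ false coordinates, although the pushes nearly cancel.
2. This lifting drives down the true coordinates that have not yet acted. Each then stays missed for longer and lifts more. After $R$ rounds, the effect is multiplied by $\exp(\Omega(\delta^2\sqrt R))$.
3. Once this gain exceeds the order $\sqrt k$, a few more true coordinates suffice to restart the process. The selection threshold then rises linearly forever, and small true coordinates never reach it.

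The next theorem limits this amplification.

**Theorem 4.2 (Recovery – large budgets).** *Let $y=Ax^*$, where $A$ has unit columns and $\delta_{2k+1}\le\delta$ with $0<\delta\le1/8$. Set*
$$\Lambda=\min\Big\{\frac{\|x^*\|_1}{x_{\min}},\ s\,e^{10\delta^2s}\Big\}.$$
*If $5\delta\Lambda\le\sqrt{k-s+1}$, then for every $X^0$ and $\eta>0$ we have $x^t=x^*$ for all*
$$t>\frac{4\Lambda\,(2\|X^0\|_\infty/\eta+\|y\|)}{x_{\min}}.$$

The proof is in Appendix B. Call a budget *sufficient* if SEA, started at zero, eventually recovers every $s$-sparse signal from noiseless data, for every matrix with unit columns and $\delta_{2k+1}\le\delta$. The two theorems give the following statement, with $c=C^{-1/2}$.

**Corollary 4.3 (Required budget).** *Let $s\ge2$ and $0<\delta\le1/8$. No budget with $s\le k\le\exp(c\delta^3\sqrt s)$ is sufficient. Every budget $k\ge s+25\delta^2s^2e^{20\delta^2s}$ is sufficient.*

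The lower bound remains superpolynomial for some vanishing RIP constants, such as $\delta=s^{-1/7}$.

When the nonzero entries of $x^*$ have equal size, Theorem 4.2 only asks for $\delta\le\min\{1/8,\sqrt{k-s+1}/(5s)\}$. For $k\ge2s$, the second term exceeds the bound imposed by (1) by a factor of order $k^{3/2}/\sqrt s$. Among guarantees that hold for all initializations, as (1) does, its order is optimal.

**Theorem 4.4 (Failure – equal entries).** *Let $s=2^d-1$ with $d\ge2$, and let $k-s+1$ be a positive multiple of $2^{d-2}$. Suppose $\delta=18\sqrt{k-s+1}/s<1$. There are a $\delta$-orthonormal $A$, a vector $x^*$ with $s$ equal nonzero entries and, for each $\eta>0$, an initialization such that $S^*\not\subseteq S^t$ for all $t$.*

The proof is in Appendix C. It is short and shows the first idea in isolation.

## 5 Conclusions and Perspectives

The guarantee of [1] cannot be improved to a constant RIP condition, even with a polynomially enlarged budget, a zero start and unlimited time. An exponential budget does give such a guarantee. We have not closed the gap between the exponents $\sqrt s$ and $s$.

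The lower bounds are worst-case statements in exact arithmetic, and we do not claim that they survive perturbations. In Theorem 4.1 the missed entries are very small. Theorem 4.2 shows that a large dynamic range is unavoidable once $k$ is much larger than $s^2$. It would be useful to know whether damping or clipping $X^t$ restores a linear budget while keeping the exploration observed in [1].

## Appendix A. Proof of Theorem 4.1

We first design an ideal trajectory (A.2). We then follow it by SEA steps and a few outside corrections (A.3). Extra true coordinates make SEA perform these corrections itself (A.4). Finally, we reach the required initial state from zero (A.5).

### A.1 Preliminaries

The notation $O(\cdot)$ hides absolute constants. Let $q=1/\lceil C_0/\delta\rceil$, where $C_0$ is a large absolute constant. The constant $C$ is chosen after $C_0$. Set
$$R=\lceil q^{-4}\ln^2k\rceil,\qquad J=6R,\qquad\beta=q^2/R,\qquad\lambda=q\sqrt\beta\ \ge\beta.$$
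Let $5^\ell$ be the least power of $5$ that is at least $R$. Define $p$ and $\varrho$ by
$$k=p+J+(4J-1)q^{-2}+\varrho+1,\qquad5^\ell\mid p,\quad0\le\varrho<5^\ell.\tag{2}$$
Then $k-p=O(\delta^{-6}\ln^2k)$, and $p\ge J+3$ if $C$ is large.

The main set of false coordinates is $\Omega=\mathbb F_5\times\mathbb F_5^\ell\times\{1,\dots,p/5^\ell\}$, of size $N=5p$. For $f,f'\in\mathbb R^\Omega$, write
$$(f|f')=\frac1N\sum_{j\in\Omega}f(j)f'(j),\qquad\|f\|_\Omega=(f|f)^{1/2},\qquad\bar f=(f|\mathbf 1).$$

Choose distinct $m_1,\dots,m_R\in\mathbb F_5^\ell$. The level sets of $(x_0,x,\cdot)\mapsto x_0+m_r\cdot x$ split $\Omega$ into five *blocks* $B^r_j$ of size $p$, indexed modulo $5$. Let $V_r$ be the space of functions constant on these blocks. Any two of the linear forms are independent, so
$$(f|f')=\bar f\,\bar{f'}\qquad\text{for }f\in V_r,\ f'\in V_{r'},\ r\ne r'.\tag{3}$$

### A.2 The Ideal Trajectory

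We construct $b_i,z_i,u_i\in\mathbb R^\Omega$ and $w_i>0$, for $i\le J$, in $R$ rounds of six *phases*. The vector $b_i$ will approximate the exploration variable on $\Omega$ after phase $i$. Put $b_0=z_0=\mathbf 1$ and
$$M_if=f-\sum_{l\le i}(u_l|f)\,u_l,\qquad\tau_i=\max b_i.$$

Round $r$ starts at $i_0=6(r-1)$, with $z_{i_0}=\zeta\mathbf 1$ and $b_{i_0}=\mu\zeta\mathbf 1$ for some $\zeta>0$ and $\mu\in[1/2,1]$. Drop the superscript $r$. Set $P=\Omega\setminus B_2$, $\theta=(3\lambda+6\beta)/\mu$, and
$$f_0=-\lambda\mathbf 1_P,\qquad f_j=\theta\mathbf 1_{B_j}+\lambda\mathbf 1_{B_j\cap P}\ \ (1\le j\le5),\qquad d_j=\sum_{j<j'\le5}(\mu\bar f_{j'}-\beta).$$
Since $\mu\theta/5>\beta$, we have $d_0>\dots>d_5=0$. For $j=0,\dots,5$ and $i=i_0+1+j$, define
$$z_i=z_{i-1}+\zeta f_j,\qquad b_i=\zeta\big[(\mu+3\lambda)\mathbf 1-5d_j\mathbf 1_{B_{j+2}}\big],$$
$$D_i=b_i-M_{i-1}z_i,\qquad w_i=\sqrt{-(D_i|z_i)},\qquad u_i=D_i/w_i.$$
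The last line is the symmetric rank-one update.

**Lemma A.1.** *For $q$ below an absolute constant, the construction is well defined, and:*

1. *$b_i=M_iz_i$, $(u_i|z_i)=-w_i$, and $(u_l|z_i)<0$ for $l>i$;*
2. *$-1\le\bar u_l<0$, and $\|\sum_lc_lu_l\|_\Omega=O(q)\|c\|$ for all $c\in\mathbb R^J$;*
3. *$1=\tau_0<\tau_1\le\dots\le\tau_J$, $b_J=\tau_J\mathbf 1$, and $\tau_J\ge k^2/2$.*

*Proof.* The two identities in item 1 follow from the definitions once $(D_i|z_i)<0$. We prove this inequality by induction, together with
$$u_i\in V_r,\qquad\|u_i\|_\Omega\le4C_1q,\qquad-3\sqrt\beta\le\bar u_i<0,\tag{4}$$
where $C_1$ is the absolute constant fixed below.

At the start of round $r$ we have $M_{i_0}\mathbf 1=\mu\mathbf 1$. With (3), this gives
$$M_{i_0}f=f-(1-\mu)\bar f\,\mathbf 1\qquad(f\in V_r).\tag{5}$$
Since $b_{i-1}=M_{i-1}z_{i-1}$,
$$\frac{D_i}\zeta=E_j+\sum_{i_0<l<i}(u_l|f_j)u_l,\qquad E_j=\frac{b_i-b_{i-1}}\zeta-M_{i_0}f_j\in V_r.\tag{6}$$
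We have $\bar b_i-\bar b_{i-1}=\zeta(\mu\bar f_j-\beta)$. For $j\ge1$ this is the definition of $d_j$, and for $j=0$ it follows from $\sum_{j=0}^5f_j=\theta\mathbf 1$. Hence $\bar E_j=-\beta$.

Let $z$ be any of $z_{i_0},\dots,z_{i_0+6}$. Since $\theta\le18\lambda$, there is an absolute $C_1$ such that $E_j$, $f_j$ and $z/\zeta-\mathbf 1$ all have $\|\cdot\|_\Omega$-norm at most $C_1\lambda$.

The sum in (6) has at most five terms. By (4), its norm is at most $80C_1^3q^2\lambda$, and its mean is at most $60C_1^2q^2\beta$ in absolute value. For small $q$ we obtain
$$\|D_i\|_\Omega\le2C_1\lambda\zeta,\qquad\big|\zeta^{-2}(D_i|z)+\beta\big|\le62C_1^2q^2\beta\le\beta/2.$$
Thus $w_i\ge\zeta\sqrt{\beta/2}$ and $(u_i|z)<0$. Taking $z=\zeta\mathbf 1$ bounds $\bar u_i$ and completes (4).

At the end of the round, $\zeta$ becomes $\zeta(1+\theta)$ and $\mu$ becomes $\mu-6\beta/(1+\theta)$. So $\mu\ge1-6q^2\ge1/2$ throughout, which closes the induction.

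If $l$ belongs to a later round than $i$, then $(u_l|z_i)=\bar u_l\bar z_i<0$ by (3). This completes item 1.

For item 2, the means contribute at most $3\sqrt{J\beta}\,\|c\|=O(q)\|c\|$. The centered parts of the $u_l$ have norm $O(q)$ and are orthogonal across rounds, with six per round.

For item 3, only the last bound is not immediate. We have $\tau_J\ge\frac12(1+3\lambda)^R\ge\frac12e^{2q^2\sqrt R}\ge k^2/2$. ∎

### A.3 A Periodic Script

**The base problem.** The index set $I_0$ consists of $\Omega$, of $J$ *motors* and of $J$ *pads*. Motor $i$ is the true coordinate that drives phase $i$. Pad $i$ reserves a place in the support for it. In this appendix, $e_l$ is the basis vector of motor $l$.

Let $G$ be the symmetric matrix on $I_0$ that equals the identity, except that the entry between $j\in\Omega$ and motor $l$ is $u_l(j)/\sqrt N$. Lemma A.1 gives $\|G-I\|=O(q)$. To leave room for later rows, define $\sigma_j>0$ by
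$$1-\sigma_j^2=\begin{cases}q^2/N&\text{on }\Omega,\\ q^2+2q^2/J&\text{on the motors }l<J,\\2q^2/J&\text{on motor }J\text{ and on the pads.}\end{cases}$$
Write $\sigma$ for the value on $\Omega$, and $\pi_l=\sqrt N\sigma_l/\sigma\le\sqrt N$ for motor $l$. Set
$$A_0=G^{1/2}\operatorname{diag}(\sigma_j),\qquad y_0=\sigma^{-1}G^{1/2}\sum_la_le_l,\qquad a_l=\varepsilon^{3^l}.$$
Let $g_0$ be the corresponding update map. From now on, $o(\cdot)$ refers to $\varepsilon\to0$ with $k$ and $\delta$ fixed.

We have $g_0(S)=\operatorname{diag}(\sigma_j/\sigma)\sum_la_lG(e_l+v_l)$, where $v_l$ is the unique vector supported on $S$ for which $G(e_l+v_l)$ vanishes on $S$. Selected motors contribute nothing to this sum.

For $f\in\mathbb R^\Omega$ and $w>0$, consider the vector equal to $f$ on $\Omega$, to $-\sqrt N(u_l|f)$ on the motors $l<i$, to $\sqrt Nw$ on motor $i$, and to zero elsewhere. Its image under $\operatorname{diag}(\sigma_j/\sigma)G$ is
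$$\Phi_i(f,w)=\begin{cases}M_{i-1}f+wu_i&\text{on }\Omega,\\ \pi_i\big[(u_i|f)+w\big]&\text{on motor }i,\\ \pi_l(u_l|f)&\text{on the motors }l>i,\\0&\text{elsewhere.}\end{cases}$$

Let $F_i$ consist of the motors $l<i$ and the pads $l\ge i$, so that $|F_i|=J$. If $f$ is supported on a block $B$ and $\Phi_i(f,w)$ vanishes on $B$, uniqueness gives
$$g_0(B\cup F_i)=\frac{a_i}{\sqrt Nw}\,\Phi_i(f,w)+o(a_i^2).\tag{7}$$

Put $\Psi_i=\Phi_i(z_i-z_{i-1},w_i)$. By Lemma A.1, adding $\Psi_i$ takes $b_{i-1}$ to $b_i$. It takes a motor $l\ge i$ from $1+\pi_l(u_l|z_{i-1})$ to $1+\pi_l(u_l|z_i)$ if $l>i$, and to $1$ if $l=i$. All these motor values are at most $1$.

**Scripts.** Let $k_0=p+J$. Rank the entries of $W\in\mathbb R^{I_0}$ by signed value, with ties going to the highest indices. Let $S(W)$ and $K(W)$ be the first $k_0$ and the first $k_0+1$ indices. Let $\nu(W)$ be the value of rank $k_0+1$.

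In a sequence $(W^t)$, time $t$ is a *record* if $\nu(W^t)>\nu(W^{t'})$ for all $t'<t$. A *script* is a sequence in which each step is of one of two kinds:

- A *free* step has $W^{t+1}=W^t+g_0(S(W^t))$.
- A *forced* step is taken at a record. Its displacement $W^{t+1}-W^t$ may be any vector vanishing on $K(W^t)$.

**Lemma A.2.** *For small $\varepsilon$ there is a script with $W^{t+T}=W^t+\Delta\mathbf 1$, where $\Delta=\tau_J-1+5J\varepsilon$. Each period has $3J$ forced steps, with the following displacements:*

- *for each $l<J$, one equals $\Delta e_l+o(1)$;*
- *one, called the reset, is $o(1)$ on $\Omega$ and has entries of size at most $\Delta+o(1)$ elsewhere;*
- *the other $2J$ are $o(1)$.*

*The times $t\equiv1\pmod T$ are records at which a free step is taken.*

*Proof.* Put $h_l=\tau_l+(5l+1)\varepsilon$. Phase $i$, with position $j$ in its round, starts from the following state $W_i$.

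- Every pad $l$ is at $h_l$.
- The motors $l<i$ are at $h_J$, and the motors $l\ge i$ are at $1+\pi_l(u_l|z_{i-1})$.
- If $j=0$, the four blocks of $P$ are at $\tau_{i-1}+5i\varepsilon-m\alpha/4$ for $m=0,1,2,3$, where $\alpha=4a_i\zeta\lambda/(\sqrt Nw_i)$.
- If $j\ge1$, the block $B_j$ is at $\tau_{i-1}+5i\varepsilon$.
- The rest of $\Omega$ is at $b_{i-1}+(5i-2)\varepsilon$.

Set $W_{J+1}=W_1+\Delta\mathbf 1$. We join $W_i$ to $W_{i+1}$, assuming inductively that no earlier value of $\nu$ exceeds $\nu(W_i)$. The phase takes a number of free steps of order $1/a_i$, so the errors in (7) add up to $o(a_i)$. Note also that $a_i=o(\varepsilon)$.

*Case $j=0$.* Let $B$ be a block of $P$. The function $\frac14\mathbf 1_P-\mathbf 1_B$ has mean zero. By (5) and (6), the restriction of $\Phi_i(-\zeta\lambda\mathbf 1_B,w_i/4)$ to $\Omega$ is therefore
$$\tfrac14(b_i-b_{i-1})+\zeta\lambda\big(\tfrac14\mathbf 1_P-\mathbf 1_B\big).$$
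On $P$ this equals $\zeta\lambda\mathbf 1_{P\setminus B}$. So (7) applies: when $B\cup F_i$ is selected, the other three blocks of $P$ rise by $\alpha$.

The staggered arrangement thus reappears after each step, rotated cyclically and raised by $3\alpha/4$. The accumulated error is $o(\alpha)$ and cannot change the order of the blocks. Four steps add $4a_i\Psi_i/(\sqrt Nw_i)$, up to the error in (7). We take $4\lfloor\sqrt Nw_i/(4a_i)\rfloor$ steps.

No other coordinate interferes. The block $B_2$ starts $2\varepsilon-o(\varepsilon)$ below $P$ and gains less, since $d_0>0$. The motors $l\ge i$ stay below $1+o(\varepsilon)$, and the pads $l<i$ stay below $P$. All of $\Omega$ stays below $h_i$, hence below $F_i$. In particular, every step ends at a record.

*Case $j\ge1$.* Here $\tau_i=\tau_{i-1}>1$. The vector $z_i-z_{i-1}$ is supported on $B_j$, and $\Psi_i$ vanishes on $B_j$. By (7), the state moves along $\Psi_i$ while $B_j\cup F_i$ is selected. On $\Omega$, the vector $\Psi_i$ is positive on $B_{j+1}$ and nonpositive elsewhere.

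Stop when an entry of $B_{j+1}$ first exceeds $\tau_i+(5i-1)\varepsilon$. The total displacement is then $\Psi_i+o(1)$. Up to that time, the motors $l\ge i$ stay below $1+o(1)$. The other three blocks and the pads $l<i$ stay below $\tau_i+(5i-2)\varepsilon+o(\varepsilon)$. Hence the selected set does not change, and the stopping time is a record.

*Transition.* In both cases we reach, at a record, a state $W'=W_i+\Psi_i+o(1)$ whose entries outside $F_i$ are below $h_i$.

At least $4p$ indices satisfy $b_i=\tau_i$. Each of $K(W')$ and $K(W_{i+1})$ contains at most $p+1$ indices of $\Omega$. Since $p\ge J+3$, we can choose $Z\subseteq\{b_i=\tau_i\}$ of size $k_0+1$, disjoint from both. We take three forced steps.

1. Move $Z$ to $h_i+\varepsilon$. Now $\nu=h_i+\varepsilon$, which is a record.
2. Give every index outside $Z$ its value in $W_{i+1}$. This is allowed. For $i<J$, the indices above $Z$ are the motors $l<i$ and the pads $l>i$, which already have that value. For $i=J$ there are none. Now $K=K(W_{i+1})$ and $\nu=\nu(W_{i+1})\ge h_i+2\varepsilon$, again a record.
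3. Give $Z$ its values in $W_{i+1}$.

The inductive assumption is preserved. Steps 1 and 3 have size $o(1)$. For $i<J$, step 2 equals $\Delta e_i+o(1)$.

For $i=J$, step 2 is the reset. Up to $o(1)$, it is $0$ on $\Omega$, $\Delta$ on the pads, $\pi_l\bar u_l$ on the motors $l<J$, and $\Delta+\pi_J\bar u_J$ on motor $J$. Here the amplification is used: since $\tau_J\ge k^2/2$,
$$-\Delta\le-\sqrt N\le\pi_l\bar u_l<0.$$

The rules are invariant under adding a constant to all entries, so the script extends periodically. The last assertion holds because phase $1$ has $j=0$. ∎

### A.4 Realizing the Script

Add a constant so that all entries of the script are at least $1$. Ranking by value and by absolute value then agree.

The next modification prepares the zero start. Fix an integer $n_0$ with $n_0\Delta>\nu(W^1)$, and let $H\ge2n_0$ be an integer to be chosen last. Number the periods from $0$. In each period whose number is congruent to $-n_0$ modulo $H$, insert after the first step a forced step with zero displacement, called a *pause*. The result is still a script.

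By periodicity there is $\gamma\in(0,1)$, independent of $H$, such that at each forced time $t$ the *threshold* $\nu(W^t)-\gamma$ exceeds all earlier values of $\nu$.

**Clocks.** Give each of the $3J$ forced steps of Lemma A.2 a multiplicity $L$. Take $L=Jq^{-2}$ for the reset, $L=q^{-2}+\varrho$ for one of the $o(1)$ steps, and $L=q^{-2}$ for the others. Split the repetitions of each step into $L$ classes, according to the period number modulo $L$. The pauses form one more class, with $L=H$. By (2) there are exactly $k-k_0$ classes.

Within a class $c$, the displacement $\psi_c$ and the set $K_c=K(W^t)$ are constant, and successive thresholds differ by $L_c\Delta$. Add one coordinate per class, called its *clock*, and define
$$A_1=\begin{pmatrix}A_0&0\\ \Gamma&I\end{pmatrix},\qquad y_1=\begin{pmatrix}y_0\\(L_c\Delta)_c\end{pmatrix},\qquad\Gamma_{c,\cdot}=\frac{(\psi_c-g_0(K_c))^T}{L_c\Delta}.$$
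Row $c$ of $\Gamma$ vanishes on $K_c$.

Let $\tilde X^t$ equal $W^t$ on $I_0$. On each clock, let it equal the threshold of the first step of that class at a time $\ge t$.

**Lemma A.3.** *The sequence $(\tilde X^t)$ is a trajectory of SEA with budget $k$ on $(A_1,y_1)$.*

*Proof.* Let $r_0(S)$ denote the residual of the base problem on $S$.

At a free step, every clock exceeds $\nu(W^t)$. So SEA selects all the clocks and $S(W^t)$. The residual is $(r_0(S(W^t)),0)$, and the update is the free step.

At a forced step of class $c$, clock $c$ is below $\nu(W^t)$ and all other clocks are above it. So SEA selects the other clocks and $K_c$. Every selected column vanishes in row $c$, so the residual is $(r_0(K_c),L_c\Delta e_c)$. The update is therefore $\psi_c$ on $I_0$, $L_c\Delta$ on clock $c$, and zero on the other clocks. ∎

**Normalization.** Since $g_0(K_c)=o(1)$, Lemma A.2 gives, uniformly in $H$,
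$$\Gamma^T\Gamma=q^2\sum_{l<J}e_le_l^T+\frac{q^2}J\,\rho\rho^T+o(1),$$
where $\rho$ vanishes on $\Omega$ and $\|\rho\|_\infty\le1$. Thus $\|\Gamma\|^2\le3q^2+o(1)$.

Write the squared norm of column $j\in I_0$ of $A_1$ as $1-\omega_j$. Up to $o(1)$, the deficit $\omega_j$ is $q^2/N$ on $\Omega$ and lies in $[q^2/J,2q^2/J]$ elsewhere. Fix $\varepsilon$ so small that $\|\Gamma\|\le2q$, all $\omega_j$ are positive, and $\sum_j\omega_j\le6q^2$.

Let $\diamond$ denote pad $J$. Row $\diamond$ of $A_1$ has the single nonzero entry $\sigma_\diamond$, and $(y_1)_\diamond=0$. This pad is selected at every step except the resets. At a reset, the restriction $\hat x$ of the least-squares solution to $I_0$ is the same in every period.

Define $(A_2,y_2)$ by changing only row $\diamond$:
$$(A_2)_{\diamond j}=\sqrt{\omega_j}\ \ (j\in I_0\setminus\{\diamond\}),\qquad(A_2)_{\diamond\diamond}=\sqrt{\sigma_\diamond^2+\omega_\diamond},\qquad(y_2)_\diamond=\sum_{j\ne\diamond}\sqrt{\omega_j}\,\hat x_j.$$

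When $\diamond$ is selected, the selected columns span $e_\diamond$, because column $\diamond$ vanishes in the row of any unselected clock. Row $\diamond$ is then fitted exactly and does not affect the other rows. At a reset, the old solution fits row $\diamond$ exactly, by the choice of $(y_2)_\diamond$.

In all cases the residual is unchanged and vanishes in row $\diamond$. Hence $(\tilde X^t)$ is also a trajectory for $(A_2,y_2)$.

The matrix $A_2$ has unit columns and $\|A_2-I\|=O(q)$, so $\|A_2^{-1}\|\le2$. The vector $y_0$ is a combination of motor columns of $A_0$. The columns of $\diamond$ and of the clocks span all vectors supported on their rows. So $A_2^{-1}y_2$ is supported on the motors, the clocks and $\diamond$. Its sparsity satisfies
$$s_1\le k-p+1\le\tfrac C2\,\delta^{-6}\ln^2k.$$

### A.5 End of the Proof

Let $H\to\infty$, with everything else fixed. Denote the pause clock by $\circ$. Then $(y_2)_\circ=H\Delta$ and $\tilde X^0_\circ=H\Delta-\kappa$, where $\kappa=n_0\Delta-\nu(W^1)+\gamma>0$. All other entries of $y_2$ and $\tilde X^0$ stay bounded, and so does $H\Delta\,\Gamma_{\circ,\cdot}$. Therefore
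$$\xi=y_2-A_2^{-T}\tilde X^0=A_2^{-T}(A_2^Ty_2-\tilde X^0)$$
stays bounded.

Column $\circ$ of $A_2$ is $e_\circ$, so $\xi_\circ=\kappa$ and $\langle y_2,\xi\rangle\to+\infty$. The vector $v=\xi/\sqrt{\langle y_2,\xi\rangle}$ thus tends to zero and satisfies $\langle y_2,v\rangle v=\xi$.

Append $s-s_1$ new true coordinates with a common value $a>0$. After them, append $k$ new false coordinates. Each new coordinate gets a new row, and its column is the corresponding basis vector. The one exception is the last column, which is $v$ on the old rows and $\sqrt{1-\|v\|^2}$ on its own row.

This defines $A$ and $x^*$, with $x^*=A_2^{-1}y_2$ on the old coordinates. The matrix is square, has size at most $7k$, and has unit columns. For large $H$ we have $\|A-I\|=O(q)$, so $A$ is $\delta$-orthonormal if $C_0$ is large.

From $X^0=0$, SEA selects the last $k$ columns, which are orthonormal. The residual on the old rows is $y_2-\xi$. Hence $X^1=\tilde X^0$ on the old coordinates.

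As long as no new coordinate is selected afterwards, $X^{t+1}$ equals $\tilde X^t$ on the old coordinates and $(t+1)a$ on the new true ones. It vanishes on the new false ones, except for the last entry, which is
$$\langle v,A_2^{-T}(\tilde X^t-\tilde X^0)\rangle.$$

The selected entries of $\tilde X^t$ are at least $\nu(W^t)\ge(t+1)/(T+1)$. Moreover, $\|\tilde X^t-\tilde X^0\|\le C_2t$ with $C_2$ independent of $H$. Indeed, the only increments that depend on $H$ are the jumps $H\Delta$ of the pause clock, and the $m$-th of these comes after at least $mH/2$ periods.

Choose $H$ and $a$ so that $2C_2\|v\|$ and $a$ are both below $1/(T+1)$. By induction, no new coordinate is selected at any time $t\ge1$. At most $s_1$ true indices are therefore ever selected. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Preliminaries

We replace the signal by a vector of controlled dynamic range that stays correlated with it on every subset.

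**Lemma B.1.** *Let $a_1\ge\dots\ge a_s>0$ and $0<\kappa\le1/2$. There is $v\in\mathbb R^s$ with $1\le v_i\le(1-\kappa^2)^{-s/2}$ for all $i$, and*
$$\langle a_M,v_M\rangle\ge\tfrac\kappa2\|a_M\|\|v_M\|\qquad\text{for all }M\subseteq\{1,\dots,s\}.$$

*Proof.* Let $\alpha_i=\|(a_i,\dots,a_s)\|$ and $\theta_i=\min\{\kappa,a_i/\alpha_i\}$. Define
$$V_{s+1}=1/\kappa,\qquad V_i=V_{i+1}/\sqrt{1-\theta_i^2},\qquad v_i=\theta_iV_i.$$
The upper bound on $v_i$ is immediate. Since $V_i^2=V_{i+1}^2+v_i^2$, we also have $\|(v_i,\dots,v_s)\|\le V_i$.

Call $i$ *steep* if $a_i>\kappa\alpha_i$. The index $s$ is steep. If $i$ is not steep, then $v_i/a_i=V_i/\alpha_i=V_{i+1}/\alpha_{i+1}$.

Given $i$, let $j\ge i$ be the first steep index. Then $v_l=a_lV_j/\alpha_j$ for $i\le l<j$. Whether or not $j=i$,
$$a_i\ge\kappa\alpha_j,\qquad v_i\ge\kappa V_j\ge1.\tag{8}$$

We prove the correlation bound by induction on $|M|$, the empty set being trivial. Let $i=\min M$, $M'=\{i\}\cup(M\cap[i,j))$ and $M''=M\setminus M'$. The vectors $a_{M'}$ and $v_{M'}$ are proportional. By (8), the ratios $r=\|a_{M''}\|/\|a_{M'}\|$ and $r'=\|v_{M''}\|/\|v_{M'}\|$ are at most $1/\kappa$. With $c=\kappa/2$, the induction hypothesis gives
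$$\frac{\langle a_M,v_M\rangle}{\|a_M\|\|v_M\|}\ge\frac{1+crr'}{\sqrt{(1+r^2)(1+r'^2)}}\ge c.$$
The last step uses $c^2(1+r^2+r'^2)\le1$. ∎

### B.2 End of the Proof

Fix $S$ of size $k$. Let $M=S^*\setminus S$, and let $x$ be the least-squares solution on $S$. Then $g(S)_M=Qx_M^*$, where $Q=A_M^T(I-A_SA_S^\dagger)A_M$. This matrix is a Schur complement of $A_{S\cup M}^TA_{S\cup M}$, so $\|Q-I\|\le\delta$. For $v$ supported on $S^*$, it follows that
$$\langle g(S),v\rangle\ge\langle x_M^*,v_M\rangle-\delta\|x_M^*\|\|v_M\|.$$

One choice is $v=x^*/x_{\min}$. Another is the vector of Lemma B.1 for the sorted $|x_i^*|$ and $\kappa=4\delta$, given the signs of $x^*$. Its entries have size at most $(1-16\delta^2)^{-s/2}\le e^{10\delta^2s}$. In both cases $|v_i|\ge1$ on $S^*$, and the subtracted term is at most half of the first. So some $v$ with $\|v\|_1\le\Lambda$ satisfies, for every $S$,
$$\langle g(S),v\rangle\ge\tfrac12\|x_M^*\|.\tag{9}$$

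Next, $(1-\delta)\|x^*-x\|^2\le\|y-Ax\|^2\le(1+\delta)\|x_M^*\|^2$. Let $F$ be a set of $k-s+1$ indices outside $S^*$. The vector $g(S)$ vanishes on $S$, and $|S\cup S^*\cup F|\le2k+1$. Hence
$$\|g(S)_F\|\le\delta\|x^*-x\|\le\tfrac54\delta\|x_M^*\|.\tag{10}$$

Suppose $S^*\not\subseteq S^{t'}$ for all $t'\le t$, and put $L=\sum_{t'<t}\|x^*_{S^*\setminus S^{t'}}\|\ge t\,x_{\min}$. Summing (9) gives
$$L\le2\Lambda\|X^t-X^0\|_\infty.$$

Let $\tau_t$ be the $k$-th largest absolute entry of $X^t$. It is nondecreasing in $t$, because selected entries do not move. The set $S^t$ contains at least $k-s+1$ false indices, so summing (10) gives
$$\tau_t\le\|X^0\|_\infty+\frac{5\delta L}{4\sqrt{k-s+1}}\le\|X^0\|_\infty+\frac L{4\Lambda}.$$

An entry moves only when it is unselected, and then by at most $\|y\|$. Considering the last move of each entry, we get $\|X^t-X^0\|_\infty\le\tau_t+\|y\|+\|X^0\|_\infty$. Together these bounds yield
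$$t\,x_{\min}\le L\le4\Lambda(2\|X^0\|_\infty+\|y\|).$$
For any larger $t$, some $S^{t'}$ with $t'\le t$ contains $S^*$. Then $x^{t'}=x^*$, the residual vanishes, and the iteration is stationary. ∎

## Appendix C. Proof of Theorem 4.4

Write $k-s+1=p(s+1)/4$. Let $\omega$ generate $\mathbb F_{2^d}^\times$, and set $\chi(t)=(-1)^{\operatorname{Tr}\omega^t}$ for $t\in\mathbb Z_s$. We use three standard facts:

- $\sum_t\chi(t)=-1$.
- The product $\chi(t)\chi(t+1)$ is a shift of $\chi$, because $1+\omega$ is a power of $\omega$.
- The matrix $(\chi(i+j))_{i,j}$ has norm at most $\sqrt{s+1}$, as a submatrix of a Hadamard matrix.

Define
$$\phi(t)=\tfrac14(1+\chi(t))(1-\chi(t+1))\in\{0,1\},\qquad\psi(t)=1+\phi(t+1)-5\phi(t).$$
Then $\phi$ takes the value $1$ exactly $(s+1)/4$ times, and never twice in a row. The constant terms in $\psi$ cancel. So $\psi$ is a combination of shifts of $\chi$ whose coefficients have absolute sum at most $9/2$.

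Index the true coordinates by $\mathbb Z_s$ and the false ones by $\mathbb Z_s\times\{1,\dots,p\}$. Put $\Gamma_{i,(j,m)}=\psi(i+j)/s$. Then
$$\|\Gamma\|\le\frac{9\sqrt{p(s+1)}}{2s}=\frac\delta2.$$
All columns of $\Gamma$ have the same norm, which we write as $\sqrt{1-\sigma^2}$. The matrix
$$A=\begin{pmatrix}\sigma I&0\\ \Gamma&I\end{pmatrix}$$
has unit columns and satisfies $\|A^TA-I\|\le\|\Gamma\|+\|\Gamma\|^2\le\delta$. Give every true coordinate the value $a=s+16(k-s+1)/(s\sigma^2)$.

We claim that the following sequence is a trajectory of SEA:
$$X^t_{(j,m)}=t+\phi(t+j),\qquad X_i^t=\tfrac12+\min\{t'\ge t:\ t'\equiv i\!\!\pmod s\}.$$
Exactly $k$ entries are at least $t+1$. They are the true indices other than $i\equiv t$, and the set $B$ of false indices with $\phi(t+j)=1$. These indices form $S^t$.

The rows of the selected true indices are fitted exactly. What remains is to minimize $\sigma^2\|x_B\|^2+(a-\Gamma_{i,B}x_B)^2$. Every entry of $\Gamma_{i,B}$ is $-4/s$, so the residual in row $i$ is
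$$\frac a{1+\|\Gamma_{i,B}\|^2/\sigma^2}=s.$$
The residual vanishes in the rows of the unselected false indices.

Hence the true entry $i$ rises by $s$, and each unselected false entry rises by $\psi(t+j)=1+\phi(t+j+1)$. The entries in $B$ stay at $t+1$, and they satisfy $\phi(t+j+1)=0$. The new state is $X^{t+1}$, which proves the claim. One true index is missing from $S^t$ at every step. ∎
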